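# A Streamline Generalized Likelihood Ratio Method for Stochastic Models with Possibly Non-Integrable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the derivative of $\mathbb E[\varphi(g(U;\theta))]$, where $U$ consists of $n$ uniform random numbers, $g$ is twice continuously differentiable with a Jacobian of full row rank almost everywhere, and $\varphi$ may be discontinuous. The generalized likelihood ratio (GLR) estimator uses up to $2n+1$ values of $\varphi$ and needs integrable weights. Our estimator uses two values, possibly one-sided limits, at the ends of a streamline of a differential equation that does not involve $\varphi$. For locally bounded $\varphi$, it is unbiased with no integrability assumption on the weights, provided that finite differences do not concentrate at singular points or at the boundary of the cube. It has the same mean as GLR when the Jacobian has full rank everywhere, the GLR integrability condition holds, and the boundary values are attained as limits. When the finite differences of a locally bounded $\varphi$ converge in $L^1$, its variance is at most that of the pathwise estimator. In uniform and normal location models, a reweighted version is minimax over classes of bounded performances with bounded pathwise variation. In a family of singular models, we find exactly which moments an unbiased estimator can keep bounded.

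*Key words:* simulation; stochastic derivative estimation; discontinuous sample performance; generalized likelihood ratio method; singular Jacobian.

## 1. Introduction

Unbiased derivative estimators draw on different kinds of regularity. Infinitesimal perturbation analysis (IPA) needs a sample performance that is continuous in the parameter (Glasserman, 1991). The likelihood ratio and weak derivative methods allow discontinuities but need a differentiable distribution (Glynn, 1990; Pflug, 1996). Conditioning and root-finding methods treat discontinuities whose location is known (Fu and Hu, 1997; Lakshtanov, 2026).

The generalized likelihood ratio (GLR) method of Peng et al. (2018) handles a performance $\varphi(g(\cdot;\theta))$ with smooth $g$ by integrating by parts. Peng et al. (2025, Theorem 1) extend it to uniform inputs by adding one term for each face of the unit cube. Peng et al. (2022) simplify the regularity conditions, and Puchhammer and L'Ecuyer (2022) develop related density estimators. Ren and Fu (2024) and Ren et al. (2025) reach more general supports through the Leibniz rule. The latter paper also treats indicators of explicitly described regions.

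For a general $\varphi$, these estimators multiply values of $\varphi$ by weights, and each product must be integrable. This is a real restriction. Near a moving fold of $g$, the GLR weight grows like the inverse square of the Jacobian determinant. It also fails to be integrable for the location parameter of a gamma or Weibull distribution with shape below one. Even when the weights are bounded, the variance can grow like $n^2$.

We propose an estimator $H$ that pairs the positive and negative contributions to GLR along streamlines. It is the difference of two values of $\varphi$ divided by a random travel time, and it has no tuning parameter. For twice continuously differentiable $g$ with a Jacobian of full row rank almost everywhere (a.e.), we prove the following.

1. For locally bounded $\varphi$, $H$ is unbiased under a tightness condition on finite differences. The smooth approximation, integrability and injectivity conditions of Peng et al. (2025) are not needed. For bounded payoffs built from Lipschitz functions and thresholds, tightness holds at almost every threshold under a moment condition on the parameter increments of $g$.
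2. The same $H$ has the mean of GLR in nonsingular models with integrable GLR terms and regular boundary values. When the finite differences of a locally bounded $\varphi$ converge in $L^1$, its variance is at most that of IPA.
3. In uniform and normal location models, consider performances with values in $[0,1]$, tight finite differences and pathwise variation rate at most one. A reweighted $H$ has variance $O(n)$ and $O(\sqrt n)$, respectively, whereas GLR can have variance of order $n^2$ and $n$. We give matching lower bounds, and a sharp moment threshold in a family of singular models.

Several ingredients are known. Parmas and Sugiyama (2019) relate pathwise and likelihood ratio estimators through an incompressible flow under the graph of a density. They also sample end points of slices for Gaussian and symmetric beta distributions. The auxiliary height is that of slice sampling (Neal, 2003), and the decomposition of a flux into curves goes back to Smirnov (1994). For a normal mean, our reweighted estimator is a coupled weak derivative estimator of the kind in Heidergott et al. (2008). What is new here is the pairing for general $g$, its validity when the total weight is infinite, and the accompanying bounds.

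There are two costs. Computing $H$ requires solving a differential equation, and our statements concern its exact solution. In singular models, $H$ can also have infinite variance. Section 4.2 removes the first cost for maps that are smooth up to the boundary, and Section 3.3 shows that no estimator avoids the second uniformly.

Section 2 describes the model. Section 3 gives the main theorem and works out two examples, Section 4 contains applications, and Section 5 concludes. Proofs are in Appendix A.

## 2. Problem Formulation

Let $U$ be uniform on $Q=(0,1)^n$, let $\Theta$ be an open interval, and let $g:Q\times\Theta\to\mathbb R^m$ with $m\le n$. For a Borel function $\varphi:\mathbb R^m\to\mathbb R$, assume that

$$F(\theta)=\mathbb E[\varphi(g(U;\theta))] \tag{1}$$

is finite on $\Theta$. We fix $\theta$ and estimate $F'(\theta)$. Write

$$f(u)=\varphi(g(u;\theta)),\qquad q_\delta(u)=\frac{\varphi(g(u;\theta+\delta))-f(u)}{\delta},\qquad \mathcal V=\liminf_{\delta\to0}\mathbb E|q_\delta(U)|.$$

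Thus $q_\delta$ is the finite difference with common random numbers. We call $\mathcal V\in[0,\infty]$ the *pathwise variation rate*. For an indicator, it is the rate at which samples cross the boundary of the event as $\theta$ moves.

**Example 1 (Location models).** Let $g_i(U;\theta)=\theta+\xi_i$ for $i=1,\dots,n$. Here $\xi_i$ is either $U_i$ itself or the standard normal variate obtained from $U_i$ by inversion.

**Example 2 (Unbounded densities).** Let $g(u;\theta)=(u_1,\theta+u_2^k)$, with $k>1$ and $\theta=0$. The second output has density $x^{1/k-1}/k$, which has the singularity of a gamma or Weibull density of shape $1/k$. For $k=2$, the output has the same distribution as under the fold $(u_1,\theta+(2u_2-1)^2)$.

## 3. A Streamline Generalized Likelihood Ratio Method

We first develop the general result and then return to the two examples.

### 3.1. General Theory

Let $J$ be the Jacobian of $g(\cdot;\theta)$. We assume throughout:

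**(B.1)** $g$ is twice continuously differentiable on $Q\times\Theta$, and the open set $D=\{u\in Q:\operatorname{rank}J(u)=m\}$ has full measure.

On $D$, define the weights

$$r=J^T(JJ^T)^{-1}\partial_\theta g,\qquad d=-\operatorname{div}r. \tag{2}$$

Then $r$ is $C^1$, $d$ is continuous, and $Jr=\partial_\theta g$. For $m=n$ these are the weights of Peng et al. (2025), whose estimator is

$$G=\sum_{i=1}^n\big[(fr_i)(\overline U_i)-(fr_i)(\underline U_i)\big]+f(U)d(U). \tag{3}$$

Here $\overline U_i$ and $\underline U_i$ indicate the limits $U_i\to1^-$ and $U_i\to0^+$.

Their Theorem 1 states that $F'(\theta)=\mathbb E[G]$. Besides smoothness and a.e. invertibility (A.2), it assumes that $fd$ and $\sup_{u_i}|fr_i|$ have integrable envelopes over $\Theta$ (A.3). It also assumes either a smooth approximation property of $\varphi$ (A.1), or injectivity of $g$ with vanishing boundary weights (A.4).

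To see what (A.3) excludes, take $m=n$, $\Delta=\det J$ and $\omega=\operatorname{adj}(J)\,\partial_\theta g$. Then

$$r=\frac{\omega}{\Delta},\qquad d=\frac{\omega\cdot\nabla\Delta-\Delta\operatorname{div}\omega}{\Delta^2}. \tag{4}$$

Hence $d$ is not integrable near any point where $\Delta=0$ and $\omega\cdot\nabla\Delta\ne0$.

**The estimator.** Draw one more independent uniform random number $U_0$, and solve

$$\dot u_t=r(u_t),\qquad \dot v_t=v_t\,d(u_t),\qquad (u_0,v_0)=(U,U_0) \tag{5}$$

forward and backward in time. Let $(a,b)\ni0$ be the largest interval on which the solution stays in $D\times(0,1)$, and let $T=b-a$. We call this piece of the solution the *streamline*.

When $T<\infty$, the end at $b$ is of one of two types.

- At an *interior end*, $u_b\in D$ and $v_b=1$. Set $f_+=f(u_b)$.
- At a *boundary end*, $u_t$ leaves every compact subset of $D$ as $t\uparrow b$. Set $f_+=\operatorname{ess\,lim}_{t\uparrow b}f(u_t)$, the limit outside a null set of times. If no finite limit exists, set $f_+=0$.

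Define $f_-$ at $a$ in the same way. The streamline estimator is

$$H=\frac{f_+-f_-}{T},\qquad\text{with } H=0 \text{ if } T=\infty. \tag{6}$$

We use either of the following conditions.

**(B.2)** $\varphi$ is locally bounded, and for every $\varepsilon>0$ there is a compact $K\subset D$ with
$$\limsup_{\delta\to0}\mathbb E\big[|q_\delta(U)|;\,U\notin K\big]\le\varepsilon.$$

**(B.3)** $D=Q$, $\mathbb E|f(U)d(U)|<\infty$, and $\int\sup_{u_i}|fr_i|\,du_{-i}<\infty$ for each $i$. The limits in (3) exist a.e. At almost every point of a face where such a limit is nonzero, $f$ has a finite nonzero limit from within $Q$.

**Remark 1.** IPA needs the $q_\delta$ to be uniformly integrable. Condition (B.2) asks only that the measures $|q_\delta|\,du$ be tight in $D$. They may concentrate on discontinuity surfaces, and these surfaces may cross the singular set and the faces. Apart from boundedness, nothing is required of $f$ on compact subsets of $D$, so $\mathcal V$ may be infinite. Condition (B.3) is (A.3) at the single value $\theta$, for a nonsingular model with regular boundary values.

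**Theorem 1.** *Assume (B.1).*

*(i) Under (B.2), $F$ is differentiable at $\theta$, the limits defining $f_\pm$ exist almost surely, $H$ is integrable, and*
$$F'(\theta)=\mathbb E[H],\qquad \mathbb E|H|\le\mathcal V.$$

*(ii) Under (B.3), $\mathbb E[H]=\mathbb E[G]$, and $\mathbb E|H|$ is at most the sum of the expected absolute values of the $2n+1$ terms in (3).*

*(iii) If $\varphi$ is locally bounded and $q_\delta\to\dot f$ in $L^1(Q)$, then (B.2) holds and $\mathbb E|H|^p\le\mathbb E|\dot f(U)|^p$ for all $p\ge1$. In particular, the variance of $H$ is at most that of the IPA estimator $\dot f(U)$.*

**Remark 2.** Part (i) uses none of (A.1), (A.3) and (A.4). Part (ii) transfers the conclusion of Peng et al. (2025) from $G$ to $H$ whenever (B.3) holds. Their statement allows a null set of singular points, although their proof treats the weights as bounded on compact subcubes. The proof of (ii) also applies if $r$ extends to a $C^1$ field on $Q$ and (5) is run with that extension. We make no claim for $H$ in other cases outside (B.2) and (B.3).

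Condition (B.2) cannot simply be dropped from (i). For $g=(u-\theta)^3$, $\theta=1/2$ and $\varphi=\mathbf 1\{x>0\}$, the whole jump lies on the singular set, and $H=0$ while $F'=-1$.

We next verify (B.2) for *threshold payoffs*

$$\varphi(x)=\phi\big(x,\mathbf 1\{h_1(x)\le z_1\},\dots,\mathbf 1\{h_R(x)\le z_R\}\big), \tag{7}$$

where $\phi$ is bounded and Lipschitz in $x$, and the $h_j$ are Lipschitz.

**Proposition 1.** *Assume (B.1) and (7). Then (B.2) holds and $\mathcal V<\infty$ in each of the following cases.*

*(a) For a.e. $z\in\mathbb R^R$, if $|g(u;\theta+\delta)-g(u;\theta)|\le L(u)|\delta|$ for $|\delta|\le\delta_0$, where $\delta_0>0$ and $\mathbb E[L(U)^{1+\alpha}]<\infty$ for some $\alpha>0$.*

*(b) For a given $z$, if $g$ extends to a $C^1$ map near $\overline Q\times\{\theta\}$, each $h_j$ is $C^1$, $\nabla_u(h_j\circ g)\neq0$ on $S_j=\{u\in\overline Q:h_j(g(u;\theta))=z_j\}$, and $S_j\setminus D$ has zero surface measure.*

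When the weights themselves are integrable, a change of measure removes the factor $1/T$. Let $\bar r$ denote the limit of the outward normal component of $r$ on the faces, and let $dS$ be surface measure.

**Corollary 1.** *Assume (B.1), (B.2) and $0\le\varphi\le1$. Suppose that (B.3) holds for the constant performance $1$. Then*
$$B:=\mathbb E[1/T]=\tfrac12\Big(\int_Q|d|\,du+\int_{\partial Q}|\bar r|\,dS\Big)<\infty.$$
*If $B>0$, then $H^*=B(f_+-f_-)$ is unbiased under $d\mathbb P^*=(BT)^{-1}d\mathbb P$, and*
$$\mathbb E^*[(H^*)^2]\le B\min(B,\mathcal V). \tag{8}$$

Under $\mathbb P^*$, the streamline enters at a point with distribution $(d^-du+\bar r^-dS)/B$, where $x^\pm=\max(\pm x,0)$. An interior entry starts from $v=1$. If $r$ is $C^1$ across a face, an entry through that face starts from a uniform $v$, because the inflow there is $\bar r^-dS\,dv$.

### 3.2. Location Models

In Example 1, let $p_n$ be the joint density of $\xi$ and let $e=(1,\dots,1)$. Equation (5) gives $\xi_t=\xi+te$ and $v_t=U_0\,p_n(\xi)/p_n(\xi+te)$. Hence

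$$H=\frac{\varphi(g(U;\theta+b))-\varphi(g(U;\theta+a))}{b-a},$$

which is a finite difference with random end points.

- For uniform noise, $a=-\min_iU_i$, $b=1-\max_iU_i$ and $B=n$. Both values are one-sided limits.
- For normal noise with sample mean $\bar\xi$, the end points are $-\bar\xi\mp\sqrt{\bar\xi^2-(2/n)\log U_0}$, and $B=\sqrt{n/(2\pi)}$.

By (8), the variance of $H^*$ is at most $n$ and $\sqrt{n/(2\pi)}$, respectively, whenever $0\le\varphi\le1$, (B.2) holds and $\mathcal V\le1$.

GLR can be much worse, even when $q_\delta\equiv0$. For normal noise and $\varphi=\mathbf 1\{x_1>x_2\}$, we have $G=\varphi\sum_i\xi_i$, with variance $n/2$.

For uniform noise, take $\varphi=\mathbf 1\{x_{(n)}-x_{(n-1)}>x_{(2)}-x_{(1)}\}$, and let $s_0,\dots,s_n$ be the spacings of $U$ in $[0,1]$. Unless $U_i$ is among the two smallest or two largest inputs, the $i$th bracket in (3) equals $\mathbf 1\{s_n>s_1\}-\mathbf 1\{s_{n-1}>s_0\}$. By exchangeability, this is nonzero with probability $1/2$. By symmetry $\mathbb E[G]=0$, so $\operatorname{Var}(G)\ge(n-8)^2/2$ for $n\ge8$, despite $2n$ evaluations.

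For lower bounds, a *black-box estimator* is any randomized procedure that knows $g$ and $\theta$ but learns about $\varphi$ only through adaptively chosen evaluations. An evaluation is a point value or an essential limit along a curve, as in (6). The *cost* is the largest expected number of evaluations over the class considered.

**Proposition 2.** *In either model of Example 1, let $n\ge2$ and let $M\ge1$ be an integer. Let $\mathcal C_M$ consist of all $\varphi$ with $0\le\varphi\le1$ that satisfy (B.2) and $\mathcal V\le B/M$. A black-box estimator of cost $N$ that is unbiased on $\mathcal C_M$ has worst-case second moment at least $B^2/(2MN)$. If it returns $0$ for $\varphi\equiv0$, the bound is $2B^2/(MN)$.*

By (8), $H^*$ attains the second bound exactly, with $N=2$.

### 3.3. Unbounded Densities

In Example 2, $r=(0,u_2^{1-k}/k)$ and $d=(1-1/k)u_2^{-k}$. For $\varphi=\mathbf 1\{x_1+x_2\le1/2\}$, the terms of $G$ have expectations $-\infty$ and $+\infty$, so (3) is unusable. Proposition 1(b) and Theorem 1(i) still apply.

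More generally, let $\mathcal S$ consist of all $\varphi$ with $0\le\varphi\le1$ that satisfy (B.2) and

$$\int_0^1|\varphi(x,s)-\varphi(x,t)|\,dx\le2|s-t|\qquad\text{for all }s,t. \tag{9}$$

Along (5), the second output $x_2$ increases at unit speed, and $v$ is proportional to $x_2^{1-1/k}$. By (9), the end limits agree almost surely with point values. Therefore

$$H=\frac{\varphi(U_1,T)-\varphi(U_1,0)}{T},\qquad T=\min\big(1,\;U_2^kU_0^{-k/(k-1)}\big). \tag{10}$$

**Proposition 3.** *For each $1\le p<k/(k-1)$, importance sampling of $T$ in (10) gives an unbiased two-evaluation estimator whose $p$th absolute moment is bounded on $\mathcal S$. No black-box estimator of finite cost is unbiased on $\mathcal S$ with a bounded absolute moment of order $k/(k-1)$.*

Members of $\mathcal S$ have $\mathcal V\le2$, and $k/(k-1)\to1$ as $k\to\infty$. Thus, for black-box estimators of finite cost, the first-moment bound in Theorem 1(i) has no analogue of any order $p>1$ that is valid in all models.

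## 4. Applications

### 4.1. Distribution Sensitivities

Let $h$ be Lipschitz and let $\varphi=\mathbf 1\{h\le z\}$. Under (B.1) and the moment condition of Proposition 1(a), $H$ is unbiased for $\partial_\theta\mathbb P(h(g(U;\theta))\le z)$ at almost every $z$. The streamline does not depend on $z$, so one streamline serves the whole curve.

For a stochastic activity network, let $h$ be the length of the longest path. Take independent durations with $C^2$ quantile functions of positive derivative, and add $\theta$ to each arc that leaves the source. Then $L$ is constant and the completion time is shifted by $\theta$. Hence, at $\theta=0$, $-H$ is unbiased for the density of the completion time at almost every $z$.

This remains true if a shifted arc is Weibull with shape below one. In that case $r_i\to\infty$ as $u_i\to0$, and (A.3) fails for this representation at every $z$ where the distribution function is positive.

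### 4.2. Threshold Payoffs in Closed Form

Suppose that $m=n$ and that $g$ extends to a $C^2$ map near $\overline Q\times\{\theta\}$. The differential equation can then be avoided, although we do not claim the bounds of Theorem 1 for the resulting estimator. The construction combines Gaussian smoothing (Nesterov and Spokoiny, 2017), localization (Fournié et al., 1999), and factors that vanish at singularities (Bally et al., 2007).

Let $\beta(u)=\Delta(u)^2\prod_iu_i(1-u_i)$. Let $X=g(U;\theta)$, and let $Z$ be an independent standard normal vector in $\mathbb R^n$. With all weights evaluated at $U$, define

$$\widetilde H=\frac{\varphi(X+\beta Z)-\varphi(X)}{\beta}\Big[Z\cdot\partial_\theta g+(|Z|^2-n)\,r\cdot\nabla\beta-\beta d\Big]. \tag{11}$$

This uses two point values of $\varphi$, and only first and second derivatives of $g$ at $U$.

**Proposition 4.** *In this setting, assume (B.1). If $\varphi$ is bounded, satisfies (B.2), and*
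$$\mathbb E\big[(1+|Z|^2)\,|\varphi(X+\beta Z)-\varphi(X)|/\beta\big]<\infty, \tag{12}$$
*then $\widetilde H$ is integrable and $\mathbb E[\widetilde H]=F'(\theta)$. For the payoffs (7), these conditions hold for almost every $z$.*

## 5. Conclusions

Integrability of the GLR weights is needed only because the terms of the estimator are averaged separately. Pairing them along streamlines gives a two-evaluation estimator that is unbiased under (B.1) and the tightness condition (B.2). It has the mean of GLR under (B.3), and no larger variance than IPA when finite differences converge in $L^1$. The lower bounds show that its reweighted versions are optimal in the senses of Propositions 2 and 3.

All comparisons here are analytical. The error from solving (5) numerically, and conditions for finite variance in general singular models, remain to be studied.

## Appendix A: Theoretical Supplements

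For any Borel function $\psi$ on $D$, the end values $\psi_\pm$ are defined as for $f$. Quantities divided by $T$ are zero when $T=\infty$. We fix a nondecreasing $C^1$ function $\eta$ on $[0,\infty)$ that vanishes near $0$ and equals $1$ on $[1,\infty)$.

### Two Lemmas

**Lemma 1.** *Let $\psi$ be a nonnegative or integrable Borel function on $D$.*

*(a) Almost surely, either $T<\infty$ or $(a,b)=\mathbb R$.*

*(b) For every $s\in\mathbb R$,*
$$\mathbb E\Big[\frac1T\int_a^b\psi(u_t)\,dt\Big]=\mathbb E[\psi(U);T<\infty],\qquad \mathbb E[\psi(u_s);T=\infty]=\mathbb E[\psi(U);T=\infty].$$

*(c) Given $U$, the time of an interior end has a density, possibly of mass less than one. Moreover,*
$$\mathbb E\Big[\frac{\psi(u_b)}T;\ b\text{ interior}\Big]=\int_D\psi\,d^+du,\qquad \mathbb E\Big[\frac{\psi(u_a)}T;\ a\text{ interior}\Big]=\int_D\psi\,d^-du,$$
*provided that $\psi\ge0$ or $\psi d$ is integrable.*

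*Proof.* It suffices to take $\psi\ge0$. Let $\Phi_t$ be the local flow of $r$ on $D$. By Liouville's formula, its Jacobian determinant is
$$\rho_u(t)=\exp\Big(-\int_0^td(\Phi_su)\,ds\Big).$$
The flow of (5) is $\Psi_t(u,v)=(\Phi_tu,\,v/\rho_u(t))$. Changing variables first in $v$ and then in $u$ shows that $\Psi_t$ preserves Lebesgue measure. The exit times $a$ and $b$ are semicontinuous, hence Borel.

(a) The sets $\{b=\infty,\ j<-a\le j+1\}$, $j\ge0$, are disjoint, and $\Psi_1$ maps each onto the next. They have equal measures with a finite sum, so they are null. Reversing time handles $a=-\infty$ with $b<\infty$.

(b) On $\{(y,t):y\in D\times(0,1),\ a(y)<t<b(y)\}$, the map $(y,t)\mapsto(\Psi_ty,-t)$ is a measure-preserving involution that leaves $T$ unchanged. It turns the integral of $\psi(u_t)/T$ into that of $\psi(u_0)/T$, which gives the first identity. The second holds because $\{(a,b)=\mathbb R\}$ is invariant under $\Psi_s$.

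(c) Let $R_u$ be the set of $t>0$ for which $\Phi_tu$ is defined and $\rho_u(s)>\rho_u(t)$ for all $0\le s<t$. Given $U=u$, the forward solution has an interior end at $t$ exactly when $t\in R_u$ and $U_0=\rho_u(t)$. The $C^1$ function $\rho_u$ is injective on $R_u$, and $\rho_u'\le0$ there. By the one-dimensional change of variables formula, the end time has density $\rho_u(t)\,d^+(\Phi_tu)$ on $R_u$.

For $y\in D$, let $\ell(y)$ be the time for which the backward solution from $(y,1)$ stays in $D\times(0,1)$. It is positive when $d(y)>0$. Substitute $y=\Phi_tu$, so that $dy=\rho_u(t)\,du$. The condition $t\in R_u$ becomes $0<t<\ell(y)$, and then $T=\ell(y)$. On the event of an interior end, $(u_b,b)$ therefore has density
$$d^+(y)\,\mathbf 1\{0<t<\ell(y)\}.$$
Its mass is at most one, so $\ell<\infty$ a.e. on $\{d>0\}$. Integrating $\psi(y)/\ell(y)$ against this density gives the first identity. Time reversal gives the second. ∎

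The next lemma is a local form of the known GLR identity. For $\chi\in C_c^1(D)$, put
$$\sigma(\chi)=-\int f\operatorname{div}(\chi r)\,du=\int f\,(\chi d-r\cdot\nabla\chi)\,du.$$
Thus $\sigma$ is the distribution $r\cdot\nabla f$.

**Lemma 2.** *If $\varphi$ is locally bounded, then $\int\chi q_\delta\,du\to\sigma(\chi)$ as $\delta\to0$.*

*Proof.* By a partition of unity, we may assume that $\chi$ is supported in a small ball. On this ball, appending $n-m$ coordinates of $u$ to $g(\cdot;\theta')$ gives a diffeomorphism for all $\theta'$ near $\theta$, with an inverse that is jointly $C^2$. Change variables and integrate out the appended coordinates. This gives
$$\int\chi(u)\,\varphi(g(u;\theta'))\,du=\int\varphi(x)\,p(x,\theta')\,dx,$$
where $p$ is $C^1$, does not depend on $\varphi$, and vanishes outside a fixed compact set of $x$.

The limit in the lemma therefore exists and equals $\int\varphi\,\partial_\theta p\,dx$. Both this expression and $\sigma(\chi)$ are integrals of $\varphi$ against finite signed measures of compact support. For smooth $\varphi$ they agree, by the identity $\partial_\theta\varphi(g)=r\cdot\nabla f$ and integration by parts. Hence the two measures coincide. ∎

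### Proof of Theorem 1 under Condition (B.2)

Choose $\chi_l\in C_c^1(D)$ with $0\le\chi_l\le1$, such that each compact subset of $D$ lies in the interior of $\{\chi_l=1\}$ for all large $l$.

*Step 1: the derivative exists.* By (B.2),
$$e_l:=\limsup_{\delta\to0}\int(1-\chi_l)|q_\delta|\,du\to0.$$
By Lemma 2, the upper and lower limits of $\mathbb E[q_\delta(U)]$ are both within $e_l$ of $\sigma(\chi_l)$. They are therefore finite and equal, and
$$F'(\theta)=\lim_{l\to\infty}\sigma(\chi_l). \tag{13}$$

*Step 2: variation along streamlines.* If $\mathcal V<\infty$, set $K=\emptyset$ and $c=\mathcal V$. Otherwise, take $K$ from (B.2) with $\varepsilon=1$, and set $c=1$. Let $O=D\setminus K$. Lemma 2 gives $|\sigma(\chi)|\le c\|\chi\|_\infty$ for $\chi\in C_c^1(O)$. So $\sigma$ is a signed measure on $O$ with total variation at most $c$.

Let $f_\epsilon=f*\kappa_\epsilon$ for a standard mollifier $\kappa_\epsilon$. We use the Friedrichs commutator lemma (DiPerna and Lions, 1989, Lemma II.1): for $r\in C^1$ and locally bounded $f$,
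$$r\cdot\nabla f_\epsilon-(r\cdot\nabla f)*\kappa_\epsilon\to0\quad\text{in }L^1_{\rm loc}. \tag{14}$$
For every open $O'$ with compact closure in $O$, it follows that $\limsup_\epsilon\int_{O'}|r\cdot\nabla f_\epsilon|\,du\le c$.

Let $W=(a,b)$ if $T<\infty$ and $W=(0,1)$ otherwise, and write $W_{O'}=\{t\in W:u_t\in O'\}$. By Lemma 1(b), along a subsequence, $f_\epsilon(u_\cdot)\to f(u_\cdot)$ in $L^1(W_{O'})$ almost surely. The variation of $f_\epsilon(u_\cdot)$ on this open set is $\int_{W_{O'}}|r\cdot\nabla f_\epsilon|(u_t)\,dt$.

Distributional variation is lower semicontinuous in $L^1$. Apply this fact, Fatou's lemma and Lemma 1(b), and then let $O'$ increase to $O$. Almost surely, the distributional derivative of $t\mapsto f(u_t)$ on $W_O$ is a finite measure $\mu$, and
$$\mathbb E\big[\,|\mu|(W_O)/|W|\,\big]\le c. \tag{15}$$

*Step 3: finite streamlines.* Take $l$ so large that $\chi_l=1$ near $K$, and set $\zeta_l(t)=1-\chi_l(u_t)$. Suppose that $T<\infty$. On $(a,b)$, the function $\zeta_l(t)f(u_t)$ has distributional derivative
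$$\zeta_l\,\mu-(f\,r\cdot\nabla\chi_l)(u_t)\,dt.$$
This is a finite measure, so the function has finite essential limits at both ends.

At a boundary end, $\zeta_l=1$ eventually, so the limit defining $f_\pm$ exists. At an interior end, Lemma 1(c) shows that the end time is almost surely a Lebesgue point of $t\mapsto f(\Phi_tU)$. The essential limit then equals the point value. In all cases,
$$f_+-f_-=(\chi_lf)_+-(\chi_lf)_--\int_a^b(f\,r\cdot\nabla\chi_l)(u_t)\,dt+\int_{W_O}\zeta_l\,d\mu. \tag{16}$$

The values $(\chi_lf)_\pm$ vanish at boundary ends. Divide (16) by $T$. Each term on the right is integrable by Lemma 1 and (15), and we obtain
$$\mathbb E[H]=\sigma(\chi_l)+I_l+\mathbb E\Big[\frac1T\int_{W_O}\zeta_l\,d\mu\Big],\qquad I_l=\mathbb E[(f\,r\cdot\nabla\chi_l)(U);T=\infty]. \tag{17}$$

*Step 4: infinite streamlines.* Let $\tilde f$ be $f$ truncated at the levels $\pm\sup_{\operatorname{supp}\chi_l}|f|$. Truncation does not change $I_l$ and does not increase variation. Choose $w\in C_c^1(0,1)$ with $0\le w\le2$ and $\int w=1$. The second identity in Lemma 1(b) gives
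$$I_l=-\mathbb E\Big[\int_0^1 w\,\dot\zeta_l\,\tilde f(u_t)\,dt;\,T=\infty\Big],\qquad \mathbb E\Big[\int_0^1\dot w\,\zeta_l\,\tilde f(u_t)\,dt;\,T=\infty\Big]=0.$$
Hence $I_l=-\mathbb E[\int_0^1(w\zeta_l)'\tilde f(u_t)\,dt;\,T=\infty]$. Since $w\zeta_l$ has compact support in $W_O$,
$$|I_l|\le2\,\mathbb E\Big[\int_{W_O}\zeta_l\,d|\mu|;\,T=\infty\Big].$$

Together with (17), this yields
$$|\mathbb E[H]-\sigma(\chi_l)|\le2\,\mathbb E\Big[\frac1{|W|}\int_{W_O}\zeta_l\,d|\mu|\Big].$$
The right side tends to zero by (15) and dominated convergence. By (13), $\mathbb E[H]=F'(\theta)$.

If $\mathcal V<\infty$, then $K=\emptyset$, and (16) also holds with $0$ in place of $\chi_l$. So $H=\mu(W)/T$, and (15) gives $\mathbb E|H|\le\mathcal V$. This proves (i).

*Step 5: part (iii).* Condition (B.2) holds because $\dot f$ is integrable and $D$ has full measure. Also $\mathcal V<\infty$, and $\sigma=\dot f\,du$ by Lemma 2. By (14), $r\cdot\nabla f_\epsilon\to\dot f$ in $L^1_{\rm loc}(D)$. Passing to streamlines as in Step 2 gives $\mu=\dot f(u_t)\,dt$. Hence
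$$H=\frac1T\int_a^b\dot f(u_t)\,dt.$$
Jensen's inequality and Lemma 1(b) give the moment bound. The variance bound follows because both estimators have mean $F'(\theta)$. ∎

### Proof of Theorem 1 under Condition (B.3)

On the faces, let $\gamma$ be the limit, along the normal line, of $f$ times the outward normal component of $r$. Then
$$\mathbb E[G]=\int_Qfd\,du+\int_{\partial Q}\gamma\,dS.$$
By Lemma 1(c), interior ends contribute $\int fd\,du$ to $\mathbb E[H]$ and $\int|fd|\,du$ to $\mathbb E[(|f_+|+|f_-|)/T]$. It remains to show that boundary ends contribute $\int\gamma\,dS$ and $\int|\gamma|\,dS$, respectively.

*Step 1: an upper bound.* Put $\chi_\epsilon(u)=\prod_i\eta(u_i/\epsilon)\,\eta((1-u_i)/\epsilon)$. For Borel $\psi\ge0$, let $\psi^\partial_\pm$ equal $\psi_\pm$ at boundary ends and $0$ otherwise.

At any fixed time, $\chi_\epsilon(u_t)=1$ for small $\epsilon$. For fixed $\epsilon$, it vanishes near a boundary end. So on a finite streamline,
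$$\psi_+^\partial+\psi_-^\partial\le\liminf_{\epsilon\to0}\int_a^b\big(\psi\,|r\cdot\nabla\chi_\epsilon|\big)(u_t)\,dt.$$
Fatou's lemma and Lemma 1(b) give
$$\mathbb E\Big[\frac{\psi_+^\partial+\psi_-^\partial}{T}\Big]\le\liminf_{\epsilon\to0}\int\psi\,|r\cdot\nabla\chi_\epsilon|\,du. \tag{18}$$
For $\psi=|f|$, the right side is at most $\int|\gamma|\,dS$, by (B.3) and dominated convergence.

*Step 2: the distribution of the ends.* Let $\Gamma$ be the set of points of the open faces that have a relatively open half-ball neighborhood $\mathcal N\subset\overline Q$ with $\inf_{\mathcal N\cap Q}|f|>0$. By (B.3), $\gamma=0$ a.e. outside $\Gamma$.

At almost every point of $\Gamma$, the normal limit $\bar r$ exists. Indeed, it is zero where $\gamma=0$. Elsewhere it equals $\gamma/\bar f$, where $\bar f$ is the limit of $f$. On each such $\mathcal N$, (B.3) also shows that $r$, $d$ and $\sup_{u_i}\mathbf 1_{\mathcal N}|r_i|$ are integrable.

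For Borel $A\subset\Gamma$, let $\nu_+(A)$ be the expectation of $1/T$ on the event that $u_t$ converges to a point of $A$ as $t\uparrow b$. Define $\nu_-$ in the same way at $a$.

Take $\psi\in C^1(\overline Q)$, nonnegative, with compact support in $\mathcal N$. By Lemma 1(b), almost every finite streamline has finite length inside $\mathcal N$. At a boundary end it therefore either converges to a point of $\mathcal N\cap\Gamma$ or eventually avoids $\operatorname{supp}\psi$. Thus $\mathbb E[\psi^\partial_\pm/T]=\int\psi\,d\nu_\pm$, and (18) gives
$$\nu_++\nu_-\le|\bar r|\,dS\quad\text{on }\Gamma.$$

Next, Lemma 1(b) gives $\mathbb E[(r\cdot\nabla\psi)(U);T=\infty]=\mathbb E[\psi(\Phi_1U)-\psi(U);T=\infty]=0$. Using that lemma again and integrating by parts,
$$\mathbb E\Big[\frac{\psi_+-\psi_-}{T}\Big]=\int r\cdot\nabla\psi\,du=\lim_{\epsilon\to0}\int\psi\,(\chi_\epsilon d-r\cdot\nabla\chi_\epsilon)\,du=\int\psi d\,du+\int\psi\,\bar r\,dS.$$
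Subtracting the contribution of interior ends leaves $\nu_+-\nu_-=\bar r\,dS$. Together with the previous inequality, this forces
$$\nu_\pm=\bar r^\pm dS\quad\text{on }\Gamma. \tag{19}$$

*Step 3: conclusion.* By (19), ends that converge to points of $\Gamma$ almost surely have end value $\bar f$. They contribute $\int\gamma\,dS$ to $\mathbb E[H]$. They also contribute $\int|\gamma|\,dS$ to the left side of (18) for $\psi=|f|$, which exhausts the upper bound. Hence $f_\pm=0$ almost surely at all other boundary ends. This proves (ii). ∎

### Proof of Corollary 1

Apply the preceding proof to $f\equiv1$. It gives $2\mathbb E[1/T]=\int|d|\,du+\int|\bar r|\,dS$, and shows that almost every boundary end converges to a point of an open face. The stated entry distribution follows from Lemma 1(c) and (19).

For the given $\varphi$, we have $\mathbb E^*[H^*]=\mathbb E[H]=F'(\theta)$. Since $|f_+-f_-|\le1$,
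$$\mathbb E^*[(H^*)^2]=B\,\mathbb E[(f_+-f_-)^2/T]\le B\,\mathbb E|H|\le B\min(B,\mathcal V).\qquad∎$$

### Proof of Proposition 1

After rescaling, assume that the $h_j$ are $1$-Lipschitz and that $L\ge1$. In case (b), $L$ can be taken constant. With $Y_j=h_j(g(U;\theta))$,
$$|q_\delta(U)|\le CL+\frac C{|\delta|}\sum_j\mathbf 1\{|Y_j-z_j|\le L|\delta|\}.$$
Let $K_0=\emptyset$, and let $K_l$ be increasing compact subsets of $D$ whose interiors exhaust $D$. The term $CL$ is integrable. It therefore suffices to show, for each pair $(Y,z)=(Y_j,z_j)$, that
$$c_l=\limsup_{\delta\to0}|\delta|^{-1}\,\mathbb P(|Y-z|\le L|\delta|,\ U\notin K_l)$$
is finite for $l=0$ and tends to zero as $l\to\infty$.

(a) For $i\ge1$, define the measures
$$\lambda_{i,l}(A)=2^i\,\mathbb P(Y\in A,\ 2^{i-1}\le L<2^i,\ U\notin K_l).$$
The expression in the definition of $c_l$ is at most
$$\sum_{i\ge1}\frac{\lambda_{i,l}\big([z-2^i|\delta|,\,z+2^i|\delta|]\big)}{2^i|\delta|}.$$
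The $i$th term is bounded by $\lambda_i^*(z)=\sup_{s>0}\lambda_{i,0}([z-s,z+s])/s$, which is finite a.e.

Markov's inequality gives $\lambda_{i,0}(\mathbb R)\le C2^{-i\alpha}$. By the Hardy–Littlewood inequality, $\{\lambda_i^*>2^{-i\alpha/2}\}$ has measure at most $C2^{-i\alpha/2}$. The Borel–Cantelli lemma then gives $\sum_i\lambda_i^*(z)<\infty$ for a.e. $z$.

By differentiation of measures and dominated convergence, $c_l\le2\sum_i\lambda_{i,l}'(z)<\infty$ for a.e. $z$. Here $\lambda'_{i,l}$ is the density of the absolutely continuous part. As $l\to\infty$, these densities decrease to zero a.e., because $\lambda_{i,l}(\mathbb R)\to0$. Dominated convergence now gives $c_l\to0$.

(b) Near $S_j$, use $Y$ as a local coordinate. For compact $A\subset\overline Q$, upper semicontinuity of $\mathbf 1_A$ gives
$$\limsup_{\delta\to0}|\delta|^{-1}\mathbb P(|Y-z|\le L|\delta|,\ U\in A)\le2L\int_{S_j\cap A}\frac{dS}{|\nabla Y|}<\infty.$$
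Take $A=\overline Q\setminus\operatorname{int}K_l$. These sets decrease to $\overline Q\setminus D$, so the bound tends to zero. ∎

### Proofs of Propositions 2 and 3

We use a form of the classical disjoint-bump argument; see Novak (1988).

**Lemma 3.** *Let $A_1,A_2,\dots$ be disjoint Borel sets, and let $\delta_j=|F'(\theta)|$ for $\varphi=\mathbf 1_{A_j}$. Suppose that a black-box estimator of cost $N$ is unbiased, with $L^p$ norm at most $C$, for $\varphi=0$ and for every $\mathbf 1_{A_j}$. If $p>1$ and $p'=p/(p-1)$, then*
$$\sum_j\delta_j^{p'}\le(2C)^{p'}N.$$
*If the estimator returns $0$ for $\varphi=0$, then $2C$ may be replaced by $C$.*

*Proof.* Run the estimator on all these functions with the same internal randomness. Let $E_j$ be the event that some evaluation in the run for $\varphi=0$ would give a nonzero answer for $\mathbf 1_{A_j}$. The sets are disjoint, so each evaluation does this for at most one $j$. Thus $\sum_j\mathbb P(E_j)\le N$.

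Outside $E_j$, the runs for $0$ and $\mathbf 1_{A_j}$ coincide. Hölder's inequality gives $\delta_j\le2C\,\mathbb P(E_j)^{1/p'}$, with $C$ in place of $2C$ if the first output is zero. Raise this to the power $p'$ and sum. ∎

*Proof of Proposition 2.* Put $y=(x_i-x_n)_{i<n}$. Put $s=\bar x-\theta$ for normal noise, and $s=(\max_ix_i+\min_ix_i-1)/2-\theta$ for uniform noise. The homeomorphism $x\mapsto(y,s)$ preserves Lebesgue measure, and a parameter increment $\delta$ shifts $s$ by $\delta$ and leaves $y$ unchanged.

In these coordinates, the output density satisfies $\bar p(y,s)\le\bar p(y,0)$ and is continuous in $s$ at $s=0$. Moreover, $\int\bar p(y,0)\,dy=B$. Indeed, this integral is the density at its center of the normal sample mean or of the uniform midrange.

Partition $\mathbb R^{n-1}$ into Borel sets $P_1,\dots,P_M$, each of mass $B/M$ under $\bar p(y,0)\,dy$. Consider the $2M$ disjoint sets $\{y\in P_j,\ \pm s>0\}$. For the indicator of each, $q_\delta$ has constant sign, and dominated convergence gives $|F'(\theta)|=\mathcal V=B/M$.

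To verify (B.2), choose a compact set $P\subset\{y:\bar p(y,0)>0\}$ carrying all but $\varepsilon$ of the mass. For small $s_0>0$, the preimage in $Q$ of $P\times[-s_0,s_0]$ is a suitable compact set $K$.

These indicators therefore belong to $\mathcal C_M$. Lemma 3 with $p=2$ gives $2B^2/M\le4C^2N$, or $2B^2/M\le C^2N$ in the second case. ∎

*Proof of Proposition 3.* By (10), $T$ is independent of $U_1$, and $\mathbb P(T\le t)=(1-1/k)t^{1/k}$ for $t<1$. Sample it instead with distribution function $(1-1/k)t^\varepsilon$ on $(0,1)$, keeping the atom at $1$. The likelihood ratio on $(0,1)$ is $t^{1/k-\varepsilon}/(k\varepsilon)$.

By (9), $\mathbb E[|H|^p\mid T=t]\le2t^{1-p}$. The $p$th absolute moment of the reweighted estimator is therefore at most
$$1+C\int_0^1t^{\,p/k-p-\varepsilon(p-1)}\,dt,$$
where $C$ does not depend on $\varphi$. If $p<k/(k-1)$, this is finite for small $\varepsilon$.

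For the lower bound, let $\tau=2^{-l}$ with $l\ge2$, and let $1\le j\le1/\tau-2$. Take the open diamond whose vertices are the midpoints of the sides of $[j\tau,(j+1)\tau]\times[\tau,2\tau]$. These diamonds are pairwise disjoint.

The horizontal sections of a diamond are nested intervals whose length is $2$-Lipschitz in the height, so its indicator satisfies (9). It satisfies (B.2) because $q_\delta$ vanishes outside a compact subset of $Q$ for small $\delta$.

The $\theta$-derivative of the output density is $(k-1)k^{-2}x_2^{1/k-2}$, and a diamond has area $\tau^2/2$. Hence $F'(0)\ge c\,\tau^{1/k}$ for each diamond, with $c>0$ depending only on $k$.

For $p=k/(k-1)$ we have $p'=k$. Each level $l$ contains at least $1/(2\tau)$ diamonds, so it contributes at least $c^k/2$ to the sum in Lemma 3. The sum diverges, so $C$ and $N$ cannot both be finite. ∎

### Proof of Proposition 4

By (4), $\beta d$ and $r\cdot\nabla\beta$ are bounded on $D$, and so is $\partial_\theta g$. Hence (12) makes $\widetilde H$ integrable.

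Let $\hat f(u)=\mathbb E[\varphi(g(u;\theta)+\beta(u)Z)]$, which is $C^1$ on $D$. Differentiating the Gaussian density and using $Jr=\partial_\theta g$ gives
$$\mathbb E[\widetilde H\mid U]=r\cdot\nabla\hat f-(\hat f-f)\,d.$$

The functions $\chi_l=\eta(l\beta)$ are admissible in (13). Integration by parts gives
$$\mathbb E[\chi_l(U)\widetilde H]=\sigma(\chi_l)+\int(f-\hat f)\,r\cdot\nabla\chi_l\,du.$$
Now $|r\cdot\nabla\chi_l|\le C\beta^{-1}\mathbf 1\{\beta\le1/l\}$, and $|f-\hat f|/\beta$ is integrable by (12). The last integral therefore tends to zero, and (13) gives $\mathbb E[\widetilde H]=F'(\theta)$.

For the payoffs (7), Proposition 1(a) gives (B.2) for a.e. $z$. With $Y_j=h_j(X)$, we also have
$$|\varphi(X+\beta Z)-\varphi(X)|\le C\beta|Z|+C\sum_j\mathbf 1\{|Y_j-z_j|\le C\beta|Z|\}.$$
The integral of the $j$th indicator over $z_j\in\mathbb R$ is $2C\beta|Z|$. By Tonelli's theorem, its contribution to (12) is finite for a.e. $z_j$. ∎
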